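# A Short Proof of the Parameterized Approximation Schemes for Fair k-Center in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness in clustering is commonly imposed either on the composition of the clusters or on the choice of the centers. For the $k$-center objective, this gives Group Fair $k$-Center (GF-$k$-CEN) and Data Summarization Fair $k$-Center (DSF-$k$-CEN). Wu, Liang, Li and Feng recently obtained $(1+\varepsilon)$-approximations for both problems in bounded doubling metrics in time $(k/\varepsilon)^{O(k)}n^{O(1)}$, with fairness violation one for the former. We give a simpler proof of both results. We cut the input into small cells and guess only how many optimal centers each cell contains. Any centers with the right counts can serve the optimal clusters as they stand, so no clusters are merged and no matching is needed to restore the colors of the centers. The only result used without proof is that linear programs can be solved in polynomial time. The argument also lowers the running time for GF-$k$-CEN to $(1/\varepsilon)^{O(k)}n^{O(1)}$.

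## 1 Introduction

Clustering asks for a division of a data set into groups of nearby points. In the $k$-center formulation, one opens $k$ centers and minimizes the largest distance from a point to its center. A 2-approximation can be found in polynomial time [Gonzalez, 1985], and any smaller factor is NP-hard to achieve [Hsu and Nemhauser, 1979].

In fair clustering, every point also has a color that records its demographic group. Group fairness, which goes back to [Chierichetti *et al.*, 2017], bounds the share of each color in each cluster. For the resulting GF-$k$-CEN problem, [Bercea *et al.*, 2019] gave a 3-approximation with fairness violation one. [Goyal and Jaiswal, 2023] gave an exactly fair 2-approximation in Fixed-Parameter Tractable (FPT) time, where the parameters are $k$ and the number of colors.

Data summarization fairness [Kleindessner *et al.*, 2019] instead prescribes the number of centers of each color. For the resulting DSF-$k$-CEN problem, [Jones *et al.*, 2020] gave a 3-approximation, which is optimal in polynomial time unless P = NP [Thejaswi, 2026].

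[Wu *et al.*, 2026] showed that both problems have FPT approximation schemes in bounded doubling metrics. Their proof, the only one we know, moves each optimal center to the nearest point of a small representative set. This move has two side effects. First, several centers may land on the same point, so their clusters must be merged and shown to remain fair. Second, a center may change color, so the centers must be moved again, as directed by a maximum matching. (Their analysis of this step takes small balls around the guessed centers to be disjoint, and needs a further argument when the balls overlap.) For group fairness, they also round a linear program through a min-cost flow instance with demands, capacities and costs. We ask how much of this is needed.

### 1.1 Our Contributions

We reprove both main theorems of [Wu *et al.*, 2026] with two simplifications.

- We move the optimal centers by a bijection that keeps each center in its own cell. The clusters do not change, and if the cells are split by color, neither do the colors of the centers. This one observation replaces their Lemmas 1, 2 and 4.
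- We round the linear program directly. Its variables and their partial sums already form a circulation, which becomes integral by pushing along cycles.

Table 1 compares the two proofs.

| Step | [Wu *et al.*, 2026] | This paper |
|---|---|---|
| Discretizing the metric | cited coreset theorem | same idea, proved in Lemma 1 |
| Keeping the clusters fair | merging and a ratio inequality | clusters are unchanged |
| Meeting the center quotas | second move and maximum matching | colors are unchanged |
| Rounding | min-cost flow instance and integrality theorem | pushing along cycles |

Table 1: The steps of the two proofs.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$, given a GF-$k$-CEN instance of bounded doubling dimension, one can compute a solution with fairness violation one and cost at most $1+\varepsilon$ times the optimum in time $(1/\varepsilon)^{O(k)}n^{O(1)}$.*

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$, given a DSF-$k$-CEN instance of bounded doubling dimension, one can compute a feasible solution with cost at most $1+\varepsilon$ times the optimum in time $(k/\varepsilon)^{O(k)}n^{O(1)}$.*

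Both algorithms are deterministic, and larger values of $\varepsilon$ are covered by $\varepsilon=1/2$. Theorem 2 is the original statement. Theorem 1 improves the original running time by removing the factor $k^{O(k)}$.

### 1.2 Other Related Work

Our tools all have precedents, and our contribution is the shorter route through them. Enumerating centers from a net gives approximation schemes for unconstrained $k$-center [Agarwal and Procopiuc, 2002; Feldmann and Marx, 2020], for which [Banerjee *et al.*, 2025] reached the dependence $(1/\varepsilon)^{O(k)}$. Lemma 1 is the farthest-first traversal of [Gonzalez, 1985], analyzed in doubling metrics as in [Ceccarello *et al.*, 2019].

The closest precedents for Lemma 2 are the exchanges of centers within small cells used in coresets for matroid constraints [Ceccarello *et al.*, 2020; Pietracaprina *et al.*, 2020], and the net-based guessing of [Feldmann and Vu, 2022] for capacitated $k$-center. Exhaustive search in such a matroid coreset would also yield Theorem 2. In our setting the exchange argument reduces to counting, and it handles group fairness at the same time.

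The linear program and the layers of the graph in Lemma 3 come from [Bercea *et al.*, 2019]. Pushing along fractional cycles is the classical way to round a flow; see [Kang and Payor, 2015]. In a different direction, [Kar *et al.*, 2026] obtained subexponential dependence on $k$ for group fairness in fixed-dimensional Euclidean space, with a fixed number of colors and a multiplicative violation.

## 2 Preliminaries

Let $C$ be a set of $n$ points in a metric space $(\mathcal X,d)$, and let $k\le n$. Write $[m]=\{1,\dots,m\}$ and $d(v,S)=\min_{s\in S}d(v,s)$. The metric has *doubling dimension* at most $D$ if every ball can be covered by at most $2^D$ balls of half its radius. Throughout, $D$ is a fixed integer, and hidden constants may depend on it.

A *solution* $(S,\phi)$ consists of a set $S\subseteq C$ of $k$ centers and an arbitrary mapping $\phi:C\to S$. Its *clusters* are the sets $\phi^{-1}(s)$, and its *cost* is $\max_{v\in C}d(v,\phi(v))$.

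**Definition 1** (the $k$-center problem). *Find a solution of minimum cost.*

In the fair problems, $C$ is partitioned into color classes $C_1,\dots,C_m$, where $m\le n$. A *fractional assignment* to $S$ is a nonnegative vector $x=(x_{vs})_{v\in C,\,s\in S}$ with $\sum_{s\in S}x_{vs}=1$ for all $v$. Its *loads* are

$$T_s^h=\sum_{v\in C_h}x_{vs},\qquad T_s=\sum_{v\in C}x_{vs}.$$

We regard a mapping $\phi$ as a fractional assignment with entries in $\{0,1\}$, so that its loads count points.

**Definition 2** (the GF-$k$-CEN problem). *Given rationals $\alpha_h,\beta_h$ of polynomial bit length, find a solution of minimum cost whose loads satisfy*

$$\alpha_hT_s\le T_s^h\le\beta_hT_s\qquad\text{for all } s\in S,\ h\in[m].\tag{1}$$

A fractional assignment satisfying (1) is *fair*. A solution $(S,\phi)$ has *fairness violation one* if there is a fair fractional assignment $x$ to $S$ such that every load of $\phi$ is the floor or the ceiling of the same load of $x$. This is the notion of [Bercea *et al.*, 2019], and it is the guarantee established in Lemma 3 of [Wu *et al.*, 2026]. As in their linear programs, (1) permits empty clusters. Section 4.1 also covers the convention that forbids them.

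**Definition 3** (the DSF-$k$-CEN problem). *Given nonnegative integers $k_1,\dots,k_m$ with sum $k$, find a solution of minimum cost with $|S\cap C_h|=k_h$ for all $h\in[m]$.*

We assume that the given fair instance is feasible, and fix an optimal solution $(S^*,\phi^*)$ of cost $\tau_f$. The unconstrained optimum $\tau$ satisfies $\tau\le\tau_f$. The algorithms are given neither value.

We use one external result: in polynomial time, one can find a rational solution of a system of rational linear inequalities or decide that none exists [Khachiyan, 1979].

## 3 An Overview of Our Algorithms

We partition $C$ into $k(1/\varepsilon)^{O(1)}$ cells of diameter at most $\varepsilon\tau$. Up to an additive error of $\varepsilon\tau$, the points of a cell are interchangeable as centers. It is therefore enough to try one center set for each way of distributing $k$ centers among the cells.

For GF-$k$-CEN, we evaluate each center set by a linear program and round the best fractional assignment. For DSF-$k$-CEN, we first split the cells by color, and then return the best center set that meets the quotas.

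## 4 Parameterized Approximation Algorithms

Put $j=\lceil\log_2(4/\varepsilon)\rceil$ and $L=2^{jD}\le(8/\varepsilon)^D$.

**Lemma 1.** *In time $O(nkL)$, one can partition $C$ into at most $kL$ cells, each of diameter at most $\varepsilon\tau$.*

*Proof.* Let $N=kL$. Choose any $p_1\in C$. For $b=2,\dots,N+1$, let $p_b$ be a point of $C$ farthest from $\{p_1,\dots,p_{b-1}\}$, with repetitions allowed. Form the cells by grouping the points according to their nearest point among $p_1,\dots,p_N$, breaking ties arbitrarily.

The set $C$ is covered by $k$ balls of radius $\tau$. Halving the radius $j$ times, we cover it by at most $N$ balls of radius at most $\varepsilon\tau/4$. Some $p_a$ and $p_b$ with $a<b\le N+1$ thus lie in the same ball. By the choice of $p_b$, every $v\in C$ satisfies

$$d(v,\{p_1,\dots,p_{b-1}\})\le d(p_b,p_a)\le\varepsilon\tau/2 .$$

Hence each cell lies in a ball of radius $\varepsilon\tau/2$. □

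Fix an order on $C$, and let $\mathcal Z$ be a family of disjoint nonempty subsets of $C$. A *candidate* of $\mathcal Z$ is a set formed by taking the first $t_Z$ points of each $Z\in\mathcal Z$, where the integers $0\le t_Z\le|Z|$ sum to $k$. We can list all candidates, at polynomial cost per step, by running through the

$$\binom{|\mathcal Z|+k-1}{k}\le\bigl(e\,(1+|\mathcal Z|/k)\bigr)^k\tag{2}$$

nonnegative integer vectors $(t_Z)$ with sum $k$.

**Lemma 2.** *Suppose that the members of $\mathcal Z$ have diameter at most $\varepsilon\tau$ and together contain $S^*$. Then there is a solution $(S,\phi)$ of cost at most $(1+\varepsilon)\tau_f$, with the same clusters as $(S^*,\phi^*)$, such that $S$ is a candidate and $|S\cap Z|=|S^*\cap Z|$ for all $Z\in\mathcal Z$.*

*Proof.* Let $S$ be the candidate with $t_Z=|S^*\cap Z|$. Choose a bijection $\pi:S^*\to S$ that maps $S^*\cap Z$ onto $S\cap Z$ for each $Z$, and set $\phi=\pi\circ\phi^*$. Since $\pi$ is a bijection, the clusters are unchanged. Each center moves by at most $\varepsilon\tau$, so the cost is at most $\tau_f+\varepsilon\tau\le(1+\varepsilon)\tau_f$. □

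### 4.1 The GF-k-CEN Problem

Let $\mathrm{LP}(S,r)$ be the linear system that asks for a fair fractional assignment $x$ to $S$ with $x_{vs}=0$ whenever $d(v,s)>r$.

> **Algorithm 1: GF-$k$-CEN**
>
> 1. Let $\mathcal Z$ be the family of cells from Lemma 1.
> 2. Solve $\mathrm{LP}(S,r)$ for every candidate $S$ of $\mathcal Z$ and every $r\in\{d(u,v):u,v\in C\}$.
> 3. Keep a feasible pair $(S,r)$ with the least $r$, together with its solution $x$.
> 4. Round $x$ to a mapping $\phi$ by Lemma 3, and return $(S,\phi)$.

**Lemma 3.** *Given a rational fractional assignment $x$ to $S$, one can find in polynomial time a mapping $\phi:C\to S$ such that $x_{v\phi(v)}>0$ for all $v$, and every load of $\phi$ is the floor or the ceiling of the same load of $x$.*

*Proof.* Take a root $o$, a node $v$ for each point, a node $(s,h)$ for each center and color, and a separate node $\hat s$ for each center. For all $h\in[m]$, $v\in C_h$ and $s\in S$, include the following arcs, each once, with the values shown:

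$$o\xrightarrow{\ 1\ }v\xrightarrow{\ x_{vs}\ }(s,h)\xrightarrow{\ T_s^h\ }\hat s\xrightarrow{\ T_s\ }o .$$

At every node, inflow equals outflow. So no node meets exactly one arc of non-integer value, and the non-integer arcs, if there are any, contain an undirected cycle. Traverse this cycle, adding $\delta$ on forward arcs and subtracting $\delta$ on backward arcs, where $\delta>0$ is the least amount that makes one of them an integer. This keeps inflow equal to outflow, changes no integer value, and carries no value past an integer.

Repeat until all values are integers. There is at most one round per arc, and all values stay multiples of $1/Q$, where $Q$ is a common denominator of $x$. The process therefore takes polynomial time, and each value ends at its original floor or ceiling.

Each point $v$ still has inflow 1. Hence exactly one arc $v\to(s,h)$ has value 1, and its other outgoing arcs have value 0. Set $\phi(v)=s$. Then $x_{vs}>0$, because zero values never change. Since inflow equals outflow at $(s,h)$ and at $\hat s$, the final values on the arcs leaving these nodes are the loads of $\phi$. □

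*Proof of Theorem 1.* The solution in Lemma 2 has the same clusters as the optimal one, so it is fair. Its cost is a distance between points of $C$ and is at most $(1+\varepsilon)\tau_f$. Step 3 therefore finds a pair with $r\le(1+\varepsilon)\tau_f$. By Lemma 3, the output has cost at most $r$ and fairness violation one. By (2), there are at most $(e(1+L))^k=(1/\varepsilon)^{O(k)}$ candidates, and each requires at most $n^2$ linear programs. □

*Remark.* If empty clusters are forbidden, add the constraints $T_s\ge1$ to $\mathrm{LP}(S,r)$. The same proof applies, since Lemma 2 preserves the clusters and Lemma 3 cannot round such a load below 1.

### 4.2 The DSF-k-CEN Problem

> **Algorithm 2: DSF-$k$-CEN**
>
> 1. Let $\mathcal Z$ consist of the nonempty sets $Z\cap C_h$, where $Z$ is a cell from Lemma 1 and $k_h\ge1$.
> 2. Among the candidates $S$ of $\mathcal Z$ with $|S\cap C_h|=k_h$ for all $h$, choose one minimizing $\max_{v\in C}d(v,S)$.
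> 3. Return $S$, with each point assigned to its nearest center.

*Proof of Theorem 2.* The set $S^*$ uses only colors with $k_h\ge1$, so Lemma 2 applies to $\mathcal Z$. Every member of $\mathcal Z$ has a single color, so the candidate in Lemma 2 has as many centers of each color as $S^*$. It is therefore considered in Step 2, and the output has cost at most $(1+\varepsilon)\tau_f$. At most $k$ colors have $k_h\ge1$, so $|\mathcal Z|\le k^2L$. By (2), there are at most $(e(1+kL))^k=(k/\varepsilon)^{O(k)}$ candidates, and each is evaluated in polynomial time. □

## 5 Conclusions

Both approximation schemes of [Wu *et al.*, 2026] follow from guessing the number of optimal centers in each small cell. Data summarization fairness then needs nothing beyond enumeration, and group fairness needs only a linear program and a cycle argument. Lemma 2 never uses the form of the constraints on the clusters. It is therefore also available for constraints that do not survive merging, such as a common upper bound on cluster sizes.
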